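# Pointbased characterizations of metric pseudo-regularity of higher order for a class of multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multifunctions between Banach spaces which are the sum of a smooth mapping and a generalized polyhedral multifunction. Gfrerer characterized their directional metric pseudo-regularity by sequences of normals and, for the order $(1,2)$, by derivatives at the reference point. We obtain a characterization by derivatives for every vector of integer orders, in directions with nonzero domain component. We assume a closed range condition, which for the order $(1,2)$ is Gfrerer's, and a finite rank condition, which is void for orders at most two. Both hold in finite dimensions. The criterion excludes polynomial chains of multipliers along curves in a fractional power $t^{1/q}$. We bound $q$ explicitly, show that exponential growth of the bound is unavoidable from order three on, and show that the rank condition cannot be omitted. In finite dimensions we also determine exactly when the same derivatives guarantee pseudo-subregularity. Necessary optimality conditions follow.

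**Key words.** Metric pseudo-regularity, subregularity, polyhedral multifunction, Jordan chain, optimality conditions

**AMS subject classification.** 49J53 49K27 90C48

## 1 Introduction

A multifunction $M:X\rightrightarrows Y$ between Banach spaces is *metrically regular* near a point $(\bar x,\bar y)$ of its graph if, for some $\kappa>0$, one has $\mathrm d(x,M^{-1}(y))\le\kappa\,\mathrm d(y,M(x))$ for all $(x,y)$ close to that point. For degenerate systems $M=(M_1,\dots,M_s)$, Gfrerer [9] introduced *metric pseudo-regularity of order* $\gamma=(\gamma_1,\dots,\gamma_s)$. It requires the estimate

$$\mathrm d(x,M^{-1}(y))\le\kappa\sum_{i=1}^s\|x-\bar x\|^{1-\gamma_i}\,\mathrm d(y_i,M_i(x))\tag{1}$$

for points with small residuals in a conic neighborhood of a direction $(u,v)$. Keeping $y=\bar y$ fixed leads to *pseudo-subregularity*.

The characterization of pseudo-regularity in [9, Theorem 1] involves all sequences of normals to the graph at nearby points. In [9, Theorem 2] it is turned into a finite multiplier condition at the reference point for $M=F+S$, with $F$ smooth and $S$ generalized polyhedral, but only for the order $(1,2)$.

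Later, Ngai, Tron, Vu and Théra [14] gave slope and coderivative conditions, again at nearby points, for a more general form of pseudo-subregularity. Benko and Mehlitz [4] estimated pseudo-coderivatives of order two for finite dimensional constraint systems which need not be polyhedral. For higher orders there is the theory of $p$-regularity [17], which extends 2-regularity [1], and Roubal's recent semiregularity theorems for generalized equations [15]. These give sufficient conditions, and they rely on a decomposition of $Y$ in which the lower derivatives of each component vanish. We know of no necessary and sufficient pointbased condition for $F+S$ beyond order two.

There is a reason why order two is special. At $x=\bar x+t\xi$ with $\xi\to u$, replacing $\xi$ by $u$ changes $\nabla F(x)$ by $o(t)$. This is negligible for orders at most two. From order three on, the manner in which $\xi$ approaches $u$ interacts nonlinearly with the multipliers and with the faces of the graph of $S$.

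Our main result, Theorem 1, covers all integer orders. Let $u\ne0$. Assume that the derivatives $\nabla^jF_i(\bar x)$ with $2\le j<\gamma_i$ have finite rank $\rho$, in the sense of Section 4, and that certain block Toeplitz operators have closed range. Then pseudo-regularity fails if and only if there is a *singular chain*. This is a pair of polynomials in $t^{1/q}$, one primal and one dual, whose coefficients solve a finite system formed from the derivatives at $\bar x$. One can take

$$q=1\ \text{ if }\rho=0,\qquad q\le\big(2\max_i\gamma_i-2\big)^{\rho}\ \text{ if }\rho>0 .$$

The bound does not depend on $S$. For the order $(1,2)$ we have $\rho=0$ and recover [9, Theorem 2(1)] with its closed range assumptions. In finite dimensions neither assumption is a restriction. There we also prove that the absence of *feasible* singular chains is the weakest condition on the derivatives up to order $\gamma$ which implies pseudo-subregularity (Theorem 2).

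Several ingredients have a history. Testing inequalities along curves is classical in real algebraic geometry [5], and Jelonek and Kurdyka [10] used finite dimensional families of arcs to detect asymptotic critical values. Jordan chains and closed range conditions belong to the theory of operator functions [2], and Stiefenhofer [16] applied Jordan chains to equations along a given curve. Our degree bound uses a deformation by pure powers, as in [3, 11]. The case $q=1$ is akin to asymptotic linear programming [12]. The perturbation in Theorem 2 follows ideas of [6, 7].

Section 2 collects definitions and polyhedral facts. Section 3 introduces singular chains and proves the lemmas that lead from sequences to chains. Section 4 contains the characterizations and the examples showing their sharpness, and Section 5 treats optimality conditions.

All spaces are real Banach spaces, products carry the sum norm, and $X^*$ is the dual of $X$. For a power series $p$ we write $[p]_l$ for its Taylor polynomial of degree $l$. Statements from [9] are numbered as in the report version.

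## 2 Preliminaries

The contingent cone and the Fréchet normal cone to $\Omega$ at $z$ are denoted by $T(z;\Omega)$ and $\hat N(z;\Omega)$, see [13]. Both are empty if $z\notin\Omega$.

A *generalized polyhedral set* is the intersection of a closed affine subspace with finitely many closed halfspaces. If the subspace and the bounding hyperplanes pass through the origin, we speak of a *generalized polyhedral cone*. A multifunction is *generalized polyhedral* if its graph is a finite union of generalized polyhedral sets.

Throughout, $Y=Y_1\times\dots\times Y_s$ and

$$M(x)=M_1(x)\times\dots\times M_s(x),\qquad M_i=F_i+S_i .$$

Here $F_i:X\to Y_i$ is continuous, and continuously differentiable near $\bar x$, and $S_i:X\rightrightarrows Y_i$ is generalized polyhedral. Thus $M=F+S$, where $S(x)=\prod_iS_i(x)$ is again generalized polyhedral. After translations we assume $(\bar x,\bar y)=(0,0)\in\operatorname{gph}M$ and $F(0)=0$. We fix $(u,v)\in X\times Y$ with $u\neq0$. For $w\ne0$ let

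$$V_\delta(w):=\Big\{z\ \Big|\ 0<\|z\|\le\delta,\ \Big\|\frac z{\|z\|}-\frac w{\|w\|}\Big\|\le\delta\Big\}.$$

**Definition 1** ([9]). *Let $\gamma_1,\dots,\gamma_s\ge1$ be real numbers.*

1. *$M$ is* pseudo-regular of order $\gamma$ in direction $(u,v)$ *if there are $\delta,\kappa>0$ such that (1) holds whenever $(x,y)\in V_\delta(u,v)$, $x\neq0$ and $\mathrm d(y_i,M_i(x))\le\delta\|x\|^{\gamma_i}$ for all $i$.*
2. *$M$ is* pseudo-subregular of order $\gamma$ in direction $u$ *if there are $\delta,\kappa>0$ such that (1) holds for $y=0$ and all $x\in V_\delta(u)$.*

For $t>0$ let $W(t)$ be the operator, on $Y$ or on $Y^*$, which multiplies the $i$-th component by $t^{1-\gamma_i}$. A *critical sequence* in direction $(u,v)$ consists of $t_k\downarrow0$, $(x_k,y_k)\in\operatorname{gph}M$, $x_k^*\in X^*$ and $\eta_k\in Y^*$ with

$$\frac{(x_k,y_k)}{t_k}\to(u,v),\quad x_k^*\to0,\quad\|\eta_k\|=1,\quad\big(x_k^*,-W(t_k)\eta_k\big)\in\hat N\big((x_k,y_k);\operatorname{gph}M\big).$$

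We call it *feasible* if $y_{ki}=o(t_k^{\gamma_i})$ for all $i$.

**Proposition 1** ([9, Theorem 1 and Remark 1]). *$M$ is pseudo-regular of order $\gamma$ in direction $(u,v)$ if and only if there is no critical sequence in this direction. If there is no feasible critical sequence in direction $(u,0)$, then $M$ is pseudo-subregular of order $\gamma$ in direction $u$.*

The weights in [9] are powers of $\|x_k\|$. This makes no difference, because $\|x_k\|/t_k\to\|u\|>0$.

Near the origin, $\operatorname{gph}S$ coincides with a cone

$$K=\bigcup_{l=1}^pK_l,\qquad K_l=\{z\in L_l\mid\langle a,z\rangle\le0\ \ \forall a\in\mathscr A_l\},$$

where the $L_l\subset X\times Y$ are closed subspaces and the sets $\mathscr A_l\subset X^*\times Y^*$ are finite. Put $\mathscr A=\bigcup_l\mathscr A_l$. The *pattern* of $z^\circ\in K$ records which $L_l$ contain $z^\circ$ and the signs of the numbers $\langle a,z^\circ\rangle$, $a\in\mathscr A$. With $\mathscr P=\{l\mid z^\circ\in K_l\}$ define

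$$L:=\bigcap_{l:\,z^\circ\in L_l}L_l,\qquad C:=\{z\in L\mid\langle a,z\rangle\in\mathbb R_+\langle a,z^\circ\rangle\ \ \forall a\in\mathscr A\},\qquad N:=\hat N(z^\circ;K),$$

$$R:X^*\times Y^*\to\prod_{l\in\mathscr P}L_l^*,\qquad R\nu:=(\nu|_{L_l})_{l\in\mathscr P}.$$

We call $(C,N,R)$ the *cell* of $z^\circ$. Since $N=\bigcap_{l\in\mathscr P}\hat N(z^\circ;K_l)$, the Farkas lemma gives

$$N=R^{-1}(\mathscr K),\qquad\mathscr K:=\prod_{l\in\mathscr P}\operatorname{cone}\{a|_{L_l}\mid a\in\mathscr A_l,\ \langle a,z^\circ\rangle=0\},\tag{2}$$

where $\mathscr K$ is a finitely generated convex cone. So $C$ and $N$ are generalized polyhedral cones. The cell depends only on the pattern, and hence there are finitely many cells.

**Lemma 1.** *Let $(C,N,R)$ be the cell of $z^\circ$ and let $z\in C$. Then $z+\theta z^\circ\in K$ and $\hat N(z+\theta z^\circ;K)=N$ for all small $\theta>0$.*

*Proof.* For $\theta>0$, every $a\in\mathscr A$ has the same sign at $z+\theta z^\circ$ as at $z^\circ$. A subspace $L_l$ containing $z^\circ$ contains $z+\theta z^\circ$. Any other $L_l$ contains $z+\theta z^\circ$ for at most one $\theta$. Thus the two patterns agree for small $\theta>0$. □

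**Lemma 2.** *Let $\Omega$ be a generalized polyhedral cone and $p(\tau)=\sum_jp_j\tau^j$ a convergent power series.*

1. *If $p(\tau)\in\Omega$ for small $\tau>0$, then the same is true of every $[p]_l$.*
2. *Put $\Omega_0=\Omega$ and $\Omega_{j+1}=T(p_j;\Omega_j)$. Then $[p]_l(\tau)\in\Omega$ for small $\tau>0$ if and only if $p_j\in\Omega_j$ for $j=0,\dots,l$.*

*Proof.* Describe $\Omega$ by a closed subspace and inequalities $\langle a,z\rangle\le0$. A series lies in $\Omega$ for small $\tau>0$ exactly when all its coefficients lie in the subspace and, for each $a$, the first nonzero number $\langle a,p_j\rangle$, if there is one, is negative. This gives the first assertion. The second follows because, for $p_j\in\Omega_j$, the cone $\Omega_{j+1}$ arises from $\Omega_j$ by deleting the inequalities which are inactive at $p_j$. □

## 3 Singular chains

From now on the $\gamma_i$ are positive integers and $F_i$ is $\gamma_i$ times Fréchet differentiable at $0$. We put

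$$r:=\max_i\gamma_i-1,\qquad D_{ij}:=\nabla^jF_i(0),\qquad\bar\zeta:=(u,v-\nabla F(0)u).$$

By $D_{ij}\xi^{j-1}$ we mean the linear operator $D_{ij}(\xi,\dots,\xi,\cdot)$. For $\zeta=(\xi,\sigma)\in X\times Y$ and $\eta\in Y^*$ define

$$G(t,\xi)\eta:=\Big(\sum_{i=1}^s\sum_{j=1}^{\gamma_i}\frac{t^{r+j-\gamma_i}}{(j-1)!}\,(D_{ij}\xi^{j-1})^*\eta_i,\ \ \big(t^{r+1-\gamma_i}\eta_i\big)_{i=1}^s\Big)\in X^*\times Y^*,$$

$$\Phi(t,\zeta):=\Big(t^{r+1-\gamma_i}\sigma_i+\sum_{j=1}^{\gamma_i}\frac{t^{r+j-\gamma_i}}{j!}\,D_{ij}\xi^j\Big)_{i=1}^s\in Y .$$

Both are polynomials of degree at most $r$ in $t$. By Taylor's formula, as $t\downarrow0$ and uniformly for bounded $\zeta,\eta$,

$$t^r\big(\nabla F(t\xi)^*W(t)\eta,\ W(t)\eta\big)=G(t,\xi)\eta+o(t^r),\tag{3}$$

$$t^{r-1}W(t)\big(F(t\xi)+t\sigma\big)=\Phi(t,\zeta)+o(t^r).\tag{4}$$

**Definition 2.** *Let $q$ be a positive integer. A* singular chain of index $q$ in direction $(u,v)$ *consists of a cell $(C,N,R)$ and polynomials $\zeta=(\xi,\sigma):\mathbb R\to X\times Y$ and $\eta:\mathbb R\to Y^*$ of degree at most $qr$ such that $\zeta(0)=\bar\zeta$, $\eta(0)\ne0$ and*

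$$\zeta(\tau)\in C,\qquad-\big[G(\tau^q,\xi(\tau))\eta(\tau)\big]_{qr}\in N\qquad\text{for all small }\tau>0.\tag{5}$$

*The chain is* feasible *if moreover $[\Phi(\tau^q,\zeta(\tau))]_{qr}=0$.*

By Lemma 2(2), condition (5) is a finite system of inclusions for the coefficients of $\zeta$ and $\eta$. It involves only the cone $K$ and the derivatives $D_{ij}$ with $j\le\gamma_i$.

**Lemma 3.** *A critical sequence in direction $(u,v)$ exists if and only if there are a cell $(C,N,R)$, numbers $t_k\downarrow0$, points $\zeta_k=(\xi_k,\sigma_k)\in C$ converging to $\bar\zeta$, and $\eta_k\in Y^*$, bounded and bounded away from zero, such that*

$$\mathrm d\big(-G(t_k,\xi_k)\eta_k,\ N\big)=o(t_k^r).\tag{6}$$

*A feasible critical sequence exists if and only if one can also achieve $\Phi(t_k,\zeta_k)=o(t_k^r)$.*

*Proof.* The map $(x,y)\mapsto(x,y-F(x))$ is a local diffeomorphism carrying $\operatorname{gph}M$ onto $\operatorname{gph}S$. Hence, near the origin,

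$$(x^*,-y^*)\in\hat N((x,y);\operatorname{gph}M)\iff(x^*-\nabla F(x)^*y^*,-y^*)\in\hat N((x,y-F(x));K).\tag{7}$$

Given a critical sequence, put $\zeta_k=(x_k,y_k-F(x_k))/t_k$. These points converge to $\bar\zeta$, and along a subsequence they lie in $K$ and have the same cell. Since $K$ is a cone, (7) and (3) yield (6).

Conversely, assume (6). By Lemma 1 we can change $\zeta_k$ by $O(t_k^{r+1})$ so that $\hat N(\zeta_k;K)=N$. Put $x_k=t_k\xi_k$ and $y_k=F(x_k)+t_k\sigma_k$. By (3) and (6) there are $(a_k^*,-y_k^*)\in N$ with

$$a_k^*+\nabla F(x_k)^*W(t_k)\eta_k\to0,\qquad y_k^*-W(t_k)\eta_k\to0 .$$

Then $x_k^*:=a_k^*+\nabla F(x_k)^*y_k^*\to0$ and $W(t_k)^{-1}y_k^*-\eta_k\to0$. By (7), dividing $(x_k^*,y_k^*)$ by $\|W(t_k)^{-1}y_k^*\|$ gives a critical sequence.

In both directions the assertion about feasibility follows from (4). □

The next lemma moves the multipliers into a finite dimensional space. Let $P(t)=\sum_{j=0}^rt^jP_j$ with bounded linear operators $P_j:U\to Z$. We identify $U^{l+1}$ with the $U$-valued polynomials of degree at most $l$ and define the block Toeplitz operators

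$$T_l:U^{l+1}\to Z^{l+1},\qquad T_lc:=[Pc]_l .$$

We say that $P$ has the *closed range property* if $T_0,\dots,T_r$ have closed range.

**Lemma 4.** *Let $P$ have the closed range property, let $E\subset Z$ be a finite dimensional subspace, and let $\Gamma$ be a bounded linear operator of finite rank on $U$. Suppose that $t_k\downarrow0$, that $(\eta_k)\subset U$ is bounded and does not tend to zero, and that*

$$P(t_k)\eta_k+e_k=o(t_k^r)\quad\text{with }e_k\in E .$$

*Then some finite dimensional subspace of $U$ contains a bounded sequence $(\eta_k')$, not tending to zero, with $\Gamma\eta'_k=\Gamma\eta_k$ and $P(t_k)\eta'_k+e_k=o(t_k^r)$.*

*Proof.* We first reduce to $E=\{0\}$. The $e_k$ are bounded. On $U\times E$ consider the operators $(\eta,e)\mapsto P(t)\eta+e$ and $(\eta,e)\mapsto(\Gamma\eta,e)$. The new Toeplitz operators have the closed ranges $\operatorname{Im}T_l+E^{l+1}$. The case $E=\{0\}$, applied to these data, yields pairs $(\eta_k',e_k)$ not tending to zero. Since $e_k=-P(t_k)\eta_k'+o(1)$, the $\eta_k'$ do not tend to zero either.

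So let $E=\{0\}$. We claim that for $l=0,\dots,r$ there is a bounded sequence $(c_k)\subset U^{l+1}$ with

$$c_k(t_k)=\eta_k,\qquad T_lc_k=\varepsilon_kt^l\quad\text{for some }\varepsilon_k\in Z.\tag{8}$$

For $l=0$ take $c_k=\eta_k$. If (8) holds, then

$$P(t_k)\eta_k=t_k^l\varepsilon_k+O(t_k^{l+1}).\tag{9}$$

For $l<r$ this gives $\varepsilon_k=O(t_k)$. Because $T_l$ has closed range, there is a bounded sequence $(d_k)\subset U^{l+1}$ with $T_ld_k=T_lc_k/t_k$. Put

$$c_k^+(t):=c_k(t)+(t-t_k)d_k(t).$$

These polynomials are bounded in $U^{l+2}$, and $c_k^+(t_k)=\eta_k$. Both $P(c_k-t_kd_k)$ and $tPd_k$ are divisible by $t^{l+1}$, so $Pc_k^+$ is too. This proves the claim for $l+1$.

Now take $l=r$. Then (9) gives $\varepsilon_k\to0$. Consider the closed subspaces

$$\mathscr Z:=\{c\in U^{r+1}\mid t^r\text{ divides }Pc\},\qquad\mathscr Z_0:=\ker T_r\subset\mathscr Z,\qquad\mathscr Z_1:=\{c\in\mathscr Z\mid\Gamma c(t)\equiv0\}.$$

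We have $c_k\in\mathscr Z$. As $T_r$ has closed range, there are $b_k\in\mathscr Z_0$ with $c_k-b_k\to0$.

The space $\mathscr Z_1$ has finite codimension in $\mathscr Z$. Choose a complement of $\mathscr Z_0\cap\mathscr Z_1$ in $\mathscr Z_0$ and enlarge it to a complement of $\mathscr Z_1$ in $\mathscr Z$. The projection $\Pi$ onto the latter along $\mathscr Z_1$ is continuous, has finite rank, and maps $\mathscr Z_0$ into itself.

Put $\eta_k':=(\Pi c_k)(t_k)$. This is a bounded sequence in a finite dimensional space, and $\Gamma\eta_k'=\Gamma\eta_k$. Since $\Pi c_k\in\mathscr Z$ and $T_r\Pi c_k=T_r\Pi(c_k-b_k)\to0$, we have $P(t_k)\eta_k'=o(t_k^r)$.

If $\eta_k'\not\to0$, we are done. Otherwise, note that $b_k-\Pi b_k\in\mathscr Z_0\cap\mathscr Z_1$ has constant coefficient $\eta_k-\eta_k'+o(1)$, which does not tend to zero. So there is $b\in\mathscr Z_0\cap\mathscr Z_1$ with $b(0)\ne0$, and $\eta_k'+b(t_k)$ has all the required properties. □

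The last lemma is a curve selection lemma in which only the variables that enter nonlinearly contribute to the index. We use three facts about semialgebraic sets [5]: they are stable under first order definitions, they admit semialgebraic selections, and a semialgebraic function of $t>0$ has a convergent Puiseux expansion at $0$.

**Lemma 5.** *Let $B\subset\mathbb R^n$ be a polytope, let $\Lambda:\mathbb R^n\to\mathbb R^\rho$ be linear, and let*

$$g(t,z)=g_0(t,\Lambda z)+g_1(t)z$$

*be a polynomial mapping into a Euclidean space, where $g_1(t)$ is linear and $g_0$ has degree at most $d$ in its second argument, $d\geq1$. If $g(t_k,z_k)=o(t_k^r)$ for some $t_k\downarrow0$ and $z_k\in B$, then there are a positive integer $q\le(2d)^\rho$ and a curve $z$, analytic at $0$, such that*

$$z(\tau)\in B\ \text{ for small }\tau\ge0,\qquad g(\tau^q,z(\tau))=O(\tau^{qr+1}).$$

*Proof.* For every nonempty face $B'$ of $B$, the function $t^{-r}\min_{B'}\|g(t,\cdot)\|$ is semialgebraic, so it has a limit in $[0,\infty]$ as $t\downarrow0$. For $B'=B$ the limit is zero. Fix a minimal face $B'$ with limit zero. Then, for small $t>0$, all minimizers of $\|g(t,\cdot)\|$ on $B'$ lie in its relative interior.

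Choose affine coordinates $(\beta,\omega)$ on the affine hull of $B'$ such that $\Lambda z$ depends only on $\beta\in\mathbb R^m$, where $m\le\rho$. Then

$$g=h(t,\beta)+A(t)\omega,$$

with $h$ and $A$ polynomial and $h$ of degree at most $d$ in $\beta$. For small $t>0$ the matrix $A(t)$ is injective, since otherwise a minimizer could be moved along its kernel to the relative boundary. Put

$$\omega(t,\beta):=-(A^TA)^{-1}A^Th,\qquad\varphi(t,\beta):=\|h(t,\beta)+A(t)\omega(t,\beta)\|^2 .$$

Both are polynomials in $\beta$ with coefficients in the field $\mathbb R(t)$, and $\varphi$ has degree at most $2d$.

For $\theta>0$ consider the minimizers on $B'$ of

$$\|g\|^2+\frac{\theta}{2d+1}\sum_{j=1}^m\beta_j^{2d+1}.$$

For fixed small $t$, their cluster points as $\theta\downarrow0$ minimize $\|g(t,\cdot)\|$ on $B'$. Hence for small $\theta$ these minimizers are relatively interior, and they satisfy

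$$\omega=\omega(t,\beta),\qquad\beta_j^{2d}=-\theta^{-1}\partial_{\beta_j}\varphi(t,\beta),\quad j=1,\dots,m.\tag{10}$$

The set of cluster points is nonempty and depends semialgebraically on $t$. Take a semialgebraic selection. Its $\beta$-component is bounded, hence analytic in $\tau=t^{1/q}$ for some $q$. We take $q$ minimal, with $q=1$ if $m=0$, and write $\beta(\tau)$. The $\omega$-component $\omega(\tau^q,\beta(\tau))$ is meromorphic and bounded for small $\tau>0$, so it is analytic too. Along this curve $g$ is analytic and $o(\tau^{qr})$, hence $O(\tau^{qr+1})$.

It remains to bound $q$ when $m\ge1$. By minimality, $q$ and finitely many exponents occurring in $\beta(\tau)$ have greatest common divisor one. Choose a linear form $\lambda$ which annihilates none of the corresponding coefficients. Then the $q$ series $\lambda(\beta(\epsilon\tau))$, where $\epsilon\in\mathbb C$ and $\epsilon^q=1$, are distinct.

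Regard $\theta^{-1}$ as an indeterminate and let $\mathscr R=\mathbb R(t)[\theta^{-1}]$. The right-hand sides of the equations for $\beta$ in (10) have degree less than $2d$ in $\beta$. Modulo these equations, $\mathscr R[\beta]$ is therefore generated as an $\mathscr R$-module by the $(2d)^m$ monomials with all exponents less than $2d$. By the Cayley–Hamilton theorem there is a monic $\chi\in\mathscr R[T]$ of degree $(2d)^m$ such that $\chi(\lambda(\beta))$ lies in the ideal of these equations. This identity involves finitely many rational functions of $t$, so it can be evaluated at every small $t>0$.

Let $0\ne\chi_0\in\mathbb R(t)[T]$ be the coefficient of the highest power of $\theta^{-1}$ in $\chi$. Dividing by that power and letting $\theta\downarrow0$ along the minimizers gives $\chi_0(\tau^q,\lambda(\beta(\tau)))=0$ for small $\tau>0$. The identity persists when $\tau$ is replaced by $\epsilon\tau$. Thus $\chi_0(\tau^q,\cdot)$ has $q$ distinct roots in the field of convergent complex Laurent series, and $q\le(2d)^m\le(2d)^\rho$. □

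## 4 Characterizations of pseudo-(sub)regularity of integer order

We call $D_{ij}$ an *intermediate derivative* if $2\le j<\gamma_i$. Let $X_0$ be the closed subspace of all $x$ with $D_{ij}(x,\cdot,\dots,\cdot)=0$ for every intermediate derivative. Let $Y_{0i}\subset Y_i$ be the span of the values of the intermediate derivatives of $F_i$. Their *rank* is

$$\rho:=\operatorname{codim}X_0+\sum_{i=1}^s\dim Y_{0i}.$$

It is finite as soon as $X_0$ has finite codimension. We use two assumptions.

**(H1)** $\rho<\infty$.

**(H2)** For every cell $(C,N,R)$ with $\bar\zeta\in C$, the operator polynomial $RG(t,u)$ has the closed range property.

If all $\gamma_i\le2$, there are no intermediate derivatives and $\rho=0$. Assumption (H1) also holds if $\dim X<\infty$, and (H2) holds if $\dim Y<\infty$. We put $Q:=1$ if $\rho=0$ and $Q:=(2r)^\rho$ otherwise.

**Theorem 1.** *Let $M=F+S$ be as in Section 2, let $u\ne0$, let the $\gamma_i$ be positive integers, and let each $F_i$ be $\gamma_i$ times Fréchet differentiable at $0$. Under (H1) and (H2) the following statements are equivalent.*

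*(a) $M$ is pseudo-regular of order $\gamma$ in direction $(u,v)$.*

*(b) There is no singular chain in direction $(u,v)$.*

*(c) There is no singular chain of index $q\le Q$ in direction $(u,v)$.*

*The implications (a)⇒(b)⇒(c) hold without (H1) and (H2).*

*Proof.* Given a singular chain, take $\tau_k\downarrow0$ and put $t_k=\tau_k^q$, $\zeta_k=\zeta(\tau_k)$, $\eta_k=\eta(\tau_k)$. The distance in (6) is then $O(\tau_k^{qr+1})=o(t_k^r)$. By Lemma 3 and Proposition 1, (a) fails. Thus (a)⇒(b), and (b)⇒(c) is trivial.

Now suppose that (a) fails. We construct a chain of index at most $Q$. Take a cell and sequences as in Lemma 3. Since $C$ is closed, $\bar\zeta\in C$. Write

$$G(t,\xi)=G(t,u)+H(t,\xi)+t^r\Delta(\xi),\tag{11}$$

where $H$ collects the contributions of the intermediate derivatives to $G(t,\xi)-G(t,u)$, and $t^r\Delta$ collects those with $j=\gamma_i\geq2$. The polynomial $\Delta$ vanishes at $u$.

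Put $\Gamma\eta:=(\eta_i|_{Y_{0i}})_{i=1}^s$. The vector $H(t,\xi)\eta$ lies in the finite dimensional space $X_0^\perp\times\{0\}$. It depends on $(\xi,\eta)$ only through

$$\Lambda(\xi,\eta):=(\xi+X_0,\ \Gamma\eta),$$

which we regard as an element of $\mathbb R^\rho$, and it has degree at most $r$ in this variable. By (2), (6) and (11) there are $\mu_k\in\mathscr K$ with

$$RG(t_k,u)\eta_k+RH(t_k,\xi_k)\eta_k+\mu_k=o(t_k^r).\tag{12}$$

In particular $(\mu_k)$ is bounded.

Apply Lemma 4 with $P(t)=RG(t,u)$, the operator $\Gamma$, and

$$e_k=RH(t_k,\xi_k)\eta_k+\mu_k\in E:=R(X_0^\perp\times\{0\})+\operatorname{span}\mathscr K .$$

Replacing $\eta_k$ by $\eta_k'$ does not change $e_k$, so (12) is preserved. After passing to a subsequence, we may therefore assume that the $\eta_k$ lie in a finite dimensional space $Z_2\subset Y^*$ and converge to some $\bar\eta\ne0$.

Next we treat the $\zeta_k$. With $L$ from the definition of the cell, let

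$$L':=\{(\xi,\sigma)\in L\mid\xi\in X_0,\ \langle a,(\xi,\sigma)\rangle=0\ \ \forall a\in\mathscr A\}.$$

This closed subspace has finite codimension in $L$, so it is the kernel of a continuous finite rank projection $\Pi$ of $L$. Replace $\zeta_k$ by $\bar\zeta+\Pi(\zeta_k-\bar\zeta)$. The change lies in $L'$, so (12) and $\zeta_k\in C$ remain true. The new points converge to $\bar\zeta$ in the finite dimensional space $Z_1=\mathbb R\bar\zeta+\operatorname{Im}\Pi$.

For large $k$ the triples $(\zeta_k,\eta_k,\mu_k)$ now lie in a polytope

$$B\subset(C\cap Z_1)\times(Z_2\setminus\{0\})\times\mathscr K .$$

On $\mathbb R\times Z_1\times Z_2\times\operatorname{span}\mathscr K$ define

$$g(t,\zeta,\eta,\mu):=\big(RG(t,u)\eta+RH(t,\xi)\eta+\mu,\ \ t^r(\zeta-\bar\zeta)\big).\tag{13}$$

This polynomial takes values in a finite dimensional space and is $o(t_k^r)$ along our sequence. It has the form required in Lemma 5 with $d=\max\{r,1\}$. Since $\rho>0$ implies $r\ge2$, we obtain $q\le Q$ and an analytic curve $(\zeta,\eta,\mu)(\tau)$ in $B$ along which $g(\tau^q,\cdot)=O(\tau^{qr+1})$.

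The second component of (13) gives $\zeta(0)=\bar\zeta$, and the choice of $B$ gives $\eta(0)\ne0$. Since $\Delta(\xi(\tau))=O(\tau)$, the first component and (11) give

$$-R\big[G(\tau^q,\xi(\tau))\eta(\tau)\big]_{qr}=[\mu]_{qr}(\tau).$$

The left-hand side does not change when $\zeta$ and $\eta$ are replaced by $[\zeta]_{qr}$ and $[\eta]_{qr}$. By Lemma 2(1), $[\zeta]_{qr}(\tau)\in C$ and $[\mu]_{qr}(\tau)\in\mathscr K$ for small $\tau>0$. In view of (2), the truncated curves form a singular chain. So (c) fails. □

When $\rho=0$, the primal curve disappears from the criterion. Let $\mathscr N$ be the union of the cones $N$ over all cells with $\bar\zeta\in C$, and write $G(t,u)=\sum_{j=0}^rt^jG_j$.

**Corollary 1.** *In the setting of Theorem 1, assume (H2) and that all intermediate derivatives vanish. Then $M$ is pseudo-regular of order $\gamma$ in direction $(u,v)$ if and only if there are no $\eta^0,\dots,\eta^r\in Y^*$ with $\eta^0\neq0$ and*

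$$\nu_j:=-\sum_{l=0}^jG_l\,\eta^{j-l}\in\mathscr N_j,\qquad j=0,\dots,r,$$

*where $\mathscr N_0=\mathscr N$ and $\mathscr N_{j+1}=T(\nu_j;\mathscr N_j)$.*

*Proof.* Here $Q=1$ and $H=0$. By (11), a chain of index one remains a chain when $\zeta$ is replaced by the constant $\bar\zeta$. Now apply Lemma 2(2), noting that the contingent cone to a finite union of closed sets is the union of their contingent cones. □

**Remark 1.** Let $\gamma=(1,2)$ and $\|u\|=1$. With $\bar y^*=(0,\eta_2^0)$ and $\bar z^*=(\eta_1^0,\eta_2^1)$ we get

$$\nu_0=-(\nabla F(0)^*\bar y^*,\ \bar y^*),\qquad\nu_1=-\big(\nabla F(0)^*\bar z^*+(\nabla^2F_2(0)u)^*\bar y_2^*,\ \bar z^*\big),$$

and $\eta^0\ne0$ means $(\bar z_1^*,\bar y_2^*)\neq0$. The set $\mathscr N$ is the directional limiting normal cone to $\operatorname{gph}S$ in direction $\bar\zeta$, see [8]. The operators $T_0,T_1$ in (H2) are the operators $\check A^*_{\mathscr P},\hat A^*_{\mathscr P}(u)$ of [9] taken modulo the annihilators $L_l^\perp$, which does not affect closedness of the ranges. So in this case Corollary 1 is [9, Theorem 2(1)].

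**Remark 2.** Let $S\equiv\{0\}$, $v=\nabla F(0)u$, $\gamma_i=i$, and $D_{ij}=0$ for $j<i$. Then $RG(t,u)=t^r\Psi^*$ with $\Psi=(D_{ii}u^{i-1}/(i-1)!)_{i=1}^s$. If $\Psi$ has closed range, Corollary 1 says that pseudo-regularity is equivalent to surjectivity of $\Psi$. This is the $p$-regularity condition of [15, 17].

The bound on the index also shows that the order improves by itself.

**Corollary 2.** *In addition to the assumptions of Theorem 1, let $F_i$ be of class $C^{\gamma_i+1}$ near $0$. If $M$ is pseudo-regular of order $(\gamma_1+\theta,\dots,\gamma_s+\theta)$ in direction $(u,v)$ for some $0\le\theta<1/Q$, then it is pseudo-regular of order $\gamma$ in this direction.*

*Proof.* Otherwise there is a singular chain of index $q\le Q$. Along it, the distance in (6) is $O(t_k^{r+1/q})$, and the remainder in (3) is now $O(t^{r+1})$. The proof of Lemma 3 therefore gives a critical sequence with $x_k^*=O(t_k^{1/q})$. Multiplying its normals by $t_k^{-\theta}$ gives a critical sequence for the orders $\gamma_i+\theta$, contrary to Proposition 1. □

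In the next two examples $s=1$, $S\equiv\{0\}$, $\nabla F(0)=0$, $v=0$, and $F$ is a polynomial of degree $\gamma=r+1$. Condition (5) then reads $\sigma=0$ and

$$\nabla F(t\xi(\tau))^*\eta(\tau)=o(t^r),\qquad t=\tau^q.\tag{14}$$

**Example 1** (exponential index). Let $r\ge2$ and $n\ge1$. On $X=\mathbb R^{3n+1}$ use coordinates $x_0,\dots,x_n,a_1,\dots,a_n,b_1,\dots,b_n$, and abbreviate $x_{n+1}:=x_0^2$. Define $F:X\to\mathbb R^{n+1}$ by

$$\langle\eta,F\rangle=\sum_{j=1}^na_jx_0^{r-2}(x_0\eta_j-x_j\eta_0)+\sum_{j=1}^nb_j\big(x_j^{r-1}\eta_j-x_0^{r-2}x_{j+1}\eta_0\big)$$

for $\eta=(\eta_0,\dots,\eta_n)$. Let $u$ be the unit vector of the $x_0$-axis.

Take $q=r^n$, $\xi_0=\eta_0=1$, $\xi_j=\eta_j=\tau^{r^{j-1}}$ for $1\le j\le n$, and let the $a$- and $b$-components of $\xi$ be zero. Then the left-hand side of (14) vanishes. So $F$ is not pseudo-regular of order $r+1$ in direction $(u,0)$.

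Conversely, consider any singular chain and put $\xi_{n+1}:=t\xi_0^2$. The $a_j$-components of (14) give $\eta_j=\xi_j\eta_0/\xi_0+o(t)$. Thus $\eta_j(0)=0$ for $j\geq1$, and $\eta_0(0)\ne0$. The $b_j$-components then give

$$\xi_j^{\,r}=\xi_0^{r-1}\xi_{j+1}+o(t),\qquad j=1,\dots,n .$$

Descending from $j=n$, we find $|\xi_1|\sim t^{1/r^n}$. Since $\xi_1$ is a polynomial in $t^{1/q}$, the index $q$ is a multiple of $r^n$.

Here $\rho\le4n+2$, so every chain has $q\ge r^{(\rho-2)/4}$, while $Q\le r^{2\rho}$. Thus, for every order $\gamma\ge3$, the bound in Theorem 1 is optimal up to a constant factor in the exponent. In particular, chains of index one no longer suffice.

**Example 2** (necessity of a rank assumption). Let $X=\mathbb R\times\ell^2$, $Y=\mathbb R$, $\gamma=3$, $u=(1,0)$ and

$$F(x_0,w)=\sum_{j\ge1}\frac1j\Big(\frac{w_j^2}2-x_0^2w_j\Big).$$

Assumption (H2) holds because $Y=\mathbb R$. We have $\nabla_wF=((w_j-x_0^2)/j)_j$ and $\partial_{x_0}F=-2x_0\sum_jw_j/j$.

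Let $t_k=1/k$ and $x_k=(t_k,t_k^2\mathbf 1_k)$, where $\mathbf 1_k$ has $k$ leading ones followed by zeros. Then $x_k/t_k\to u$ and $\nabla F(x_k)=o(t_k^2)$. By Proposition 1, $F$ is not pseudo-regular of order $3$ in direction $(u,0)$.

However, there is no singular chain. By (14), the coefficient of $\tau^q$ in the $w$-component of $\xi$ would have to be $(1,1,\dots)$, which is not in $\ell^2$. So (H1) cannot be omitted from Theorem 1.

We turn to pseudo-subregularity. Call $\tilde F$ a *realization* of $F$ if it satisfies our standing smoothness assumptions and each $\tilde F_i$ has the same Taylor polynomial of degree $\gamma_i$ at $0$ as $F_i$.

**Theorem 2.** *In the setting of Theorem 1, let $X$ and $Y$ be finite dimensional. The following statements are equivalent.*

*(a) For every realization $\tilde F$ of $F$, the multifunction $\tilde F+S$ is pseudo-subregular of order $\gamma$ in direction $u$.*

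*(b) There is no feasible singular chain in direction $(u,0)$.*

*(c) There is no feasible singular chain of index $q\le Q$ in direction $(u,0)$.*

*Proof.* The implication (b)⇒(c) is trivial.

To prove (c)⇒(a), suppose that (a) fails. All realizations have the same $G$ and $\Phi$. Proposition 1 and Lemma 3 give sequences satisfying (12) and $\Phi(t_k,\zeta_k)=o(t_k^r)$. We may assume $\eta_k\to\bar\eta\ne0$. The two reductions in the proof of Theorem 1 are not needed, and we take $Z_1=X\times Y$ and $Z_2=Y^*$.

Let $\Phi_0$ arise from $\Phi$ by replacing $\xi$ with $u$ in the terms with $j=\gamma_i\ge2$. Then $\Phi-\Phi_0$ is $t^r$ times a polynomial in $\xi$ vanishing at $u$. The terms of $\Phi_0$ which are nonlinear in $\zeta$ depend only on $\xi+X_0$ and have degree at most $r$. We may therefore append $\Phi_0$ to (13) as a third component and apply Lemma 5 as before. The resulting curve also satisfies $\Phi(\tau^q,\zeta(\tau))=O(\tau^{qr+1})$, and truncation at degree $qr$ preserves this. We obtain a feasible chain of index $q\le Q$.

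To prove (a)⇒(b), suppose there is a feasible chain. By Lemma 3 there is a feasible critical sequence, and we may assume $\|x_{k+1}\|\le\|x_k\|/4$. Put $y_k^*=W(t_k)\eta_k$. Choose unit vectors $\hat e_k\in Y$ with $\langle\eta_k,\hat e_k\rangle=1$, and let $e_k=W(t_k)^{-1}\hat e_k$. Then $\langle y_k^*,e_k\rangle=1$ and $e_{ki}=O(t_k^{\gamma_i-1})$.

Let $\psi\in C^\infty(X)$ equal one near $0$ and vanish outside the ball of radius $1/2$. For numbers $0<\theta_k\le t_k/k$ define

$$h(x):=\sum_k\psi\Big(\frac{x-x_k}{\|x_k\|}\Big)\Big(-y_k+\big(\theta_k-\langle x_k^*,x-x_k\rangle\big)e_k\Big).$$

The summands have disjoint supports, and $\nabla^jh_i(x)=o(\|x\|^{\gamma_i-j})$ for $0\le j\le\gamma_i$. Hence $h_i$ is of class $C^{\gamma_i}$ with zero Taylor polynomial of degree $\gamma_i$, and $F+h$ is a realization of $F$.

Let $\tilde M=M+h$. Since $\theta_ke_k\in\tilde M(x_k)$,

$$\sum_i\|x_k\|^{1-\gamma_i}\,\mathrm d(0,\tilde M_i(x_k))=O(\theta_k).\tag{15}$$

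Take $\theta_k$ so small that the $k$-th cutoff equals one for $\|x-x_k\|\le k\theta_k$. If such an $x$ satisfies $0\in\tilde M(x)$, then $y:=-h(x)\in M(x)$ and

$$\langle x_k^*,x-x_k\rangle-\langle y_k^*,y-y_k\rangle=\theta_k,\qquad\|(x,y)-(x_k,y_k)\|\le c_k\theta_k,$$

where $c_k=k+(1+k\|x_k^*\|)\|e_k\|$ does not depend on $\theta_k$. For sufficiently small $\theta_k$ this contradicts $(x_k^*,-y_k^*)\in\hat N((x_k,y_k);\operatorname{gph}M)$. With such a choice, $\mathrm d(x_k,\tilde M^{-1}(0))\ge k\theta_k$. Together with (15), this shows that (a) fails. □

**Remark 3.** In finite dimensions, every sufficient condition for pseudo-subregularity which uses only $S$ and the derivatives $D_{ij}$, $j\le\gamma_i$, implies (a) and hence (c). This applies in particular to [9, Theorem 2(2)]. Condition (c) need not be necessary for an individual $F$, as the example $F=0$, $S\equiv\{0\}$ shows.

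## 5 Optimality conditions

Consider the problem

$$\min f(x)\quad\text{subject to}\quad0\in M_i(x)=F_i(x)+S_i(x),\quad i=1,\dots,s.\tag{16}$$

Let $\gamma_0$ be a positive integer, and assume that $F_0:=f-f(0)$ satisfies our smoothness assumptions for the order $\gamma_0$. Put $M_0:=F_0+\mathbb R_+$. We call $(M_0,\dots,M_s)$, with the orders $(\gamma_0,\dots,\gamma_s)$, the *extended system*.

**Theorem 3.** *Let $0$ be a local minimizer of (16) and let $u\ne0$. Suppose there are $t_k\downarrow0$ and $x_k$ with $x_k/t_k\to u$ and*

$$\mathrm d(0,M_i(x_k))=o(t_k^{\gamma_i}),\qquad i=0,\dots,s.$$

*If the extended system satisfies (H1) and (H2) in direction $(u,0)$, then it has a singular chain of index $q\le Q$ in this direction, where $Q$ is computed for the extended system. If all spaces are finite dimensional, the chain can be chosen feasible.*

*Proof.* Under these assumptions, [9, Proposition 2] states two facts. First, the extended system is not pseudo-regular of order $(\gamma_0,\dots,\gamma_s)$ in direction $(u,0)$, so Theorem 1 gives a chain. Second, for some $x^*\in X^*$, the system obtained by adding $|\langle x^*,x\rangle|^{\gamma_0+2}$ to $F_0$ is not pseudo-subregular of this order in direction $u$. The modified mapping is a realization, so in finite dimensions Theorem 2 gives a feasible chain. □

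Theorem 3 contains no counterpart of the third order sign condition in [9, Theorem 3]. It can, however, exclude points which satisfy all the conditions of that theorem.

**Example 3.** Consider

$$\min x_2\quad\text{subject to}\quad F_1(x):=x_2^2-x_1^2x_3=0$$

at the origin of $\mathbb R^3$. When the constraint is given the order two, the directions admitted in [9, Theorem 3] have $u_2=0$. For these, $\nabla F_1(0)=0$ and $\nabla^2F_1(0)u=0$. All conditions of that theorem then hold with the constraint multiplier $1$ or $-1$ and all other multipliers zero.

Now take $(\gamma_0,\gamma_1)=(2,3)$, $u=(1,0,0)$ and $x_k=u/k$. Every normal to the graph of the polyhedral part has zero $X^*$-component. A singular chain would therefore satisfy

$$t\eta_0\,(0,1,0)+\eta_1\,(-2t^2\xi_1\xi_3,\ 2t\xi_2,\ -t^2\xi_1^2)=o(t^2).$$

The third component gives $\eta_1(0)=0$, and the second then gives $\eta_0(0)=0$. So no singular chain exists, and by Theorem 3 the origin is not a local minimizer.
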